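\documentclass[preprint,amsmath,amssymb,aps]{revtex4-1}

\newcommand{\bra}{\langle}
\newcommand{\ket}{\rangle}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\head}[1]{\par\medskip\noindent\underline{#1}\par\nopagebreak\noindent}
\newcommand{\subhead}[1]{\par\smallskip\noindent{\bf #1}\par\nopagebreak\noindent}
\newcommand{\claim}[2]{\par\smallskip\noindent{\bf #1.} {\it #2}\par\smallskip}
\newcommand{\done}{\hfill$\square$\par}

\begin{document}
\title{Limits of the correspondence between phase oscillator network and
classical XY model with the same Mexican-hat type interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study stationary solutions of the phase oscillator network and the classical
XY model on a circle with the interaction $J_0+J_1\cos(\theta-\theta')$,
$J_0,J_1>0$, in the limit of infinitely many sites. Uezu, Kimoto, Kiyokawa and
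Okada matched the uniform, spinning and pendulum solutions of the two models one
to one, assuming only that the density of natural frequencies is symmetric and
one-humped. We determine exactly the interactions for which this assumption
excludes further nontrivial stable solutions. Stability means linear stability,
and solutions are counted up to symmetry. We prove that the XY model has at most
two stable solutions for all $J_0,J_1$ and all positive temperatures. The same
holds for the oscillator network with a one-humped density if the density is a
mixture of centered Gaussians, or if $J_1/J_0\notin(1,2)\cup(2,3)$. For every
interaction with $J_1/J_0\in(1,2)\cup(2,3)$, however, there are one-humped
densities, arbitrarily $C^1$-close to a Gaussian of suitable width, for which the
oscillator network has infinitely many stable solutions. For $1<J_1/J_0<2$ we
give an explicit example which is even log-concave.
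\end{abstract}
\maketitle

Populations of rhythmic units are commonly described by their phases, following
Winfree\cite{winfree} and Kuramoto\cite{kuramoto}. A network of phase oscillators
has the same order parameters as the classical XY model with the same
interaction. Order is opposed by the spread of the natural frequencies in the
former, and by thermal noise in the latter.

Uezu, Kimoto, Kiyokawa and Okada\cite{ukko} showed that, for a class of
infinite-range interactions, the self-consistent equations (SCEs) of the network
and the saddle point equations (SPEs) of the XY model differ only in one function,
the integration kernel. Both kernels decrease if the frequency density is
one-humped. From this they obtained a one to one correspondence of the uniform (U),
spinning (S) and pendulum (Pn) solutions for the Mexican-hat type interaction,
and they left the correspondence of stabilities open. Earlier studies of this
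interaction\cite{uko,kuo} had found U, S and Pn as the nontrivial stable
solutions, together with an unstable solution of pendulum type which bounds the
bistable regions. The correspondence was later examined numerically for random
interactions\cite{ku}.

For the uniform interaction, one hump is enough: the synchronized solution is
unique and stable\cite{ms,dfg}. It is not enough when a phase lag is
added\cite{ow}, but then there is no corresponding XY model. On a circle, spinning
solutions have been analyzed for Lorentzian frequencies\cite{owl} and near the
onset of synchronization\cite{cm}. To our knowledge, the list U, S, Pn has not
been proved complete in either model.

In this paper we show that the list contains all nontrivial stable solutions of
the XY model, and of the oscillator network when the density is a mixture of
centered Gaussians. We then show that it contains them for every one-humped
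density if and only if $J_1/J_0\notin(1,2)\cup(2,3)$. Inside these two intervals
the network can have infinitely many stable solutions, while the XY model with the
same interaction has at most two at any positive temperature. Finally, we give an
explicit log-concave example in the first interval. Throughout, $N=\infty$,
$J_0,J_1>0$, stability is linear stability, and solutions are counted up to
symmetry.

\head{Phase oscillator network}
Let the phases obey
\begin{equation}
\dot\phi_j=\omega_j+\sum_kJ_{jk}\sin(\phi_k-\phi_j)
=\omega_j+\mathrm{Im}(h_je^{-i\phi_j}),\qquad h_j=\sum_kJ_{jk}e^{i\phi_k}.
\end{equation}
The $\omega_j$ are drawn from a density $g$, and we use the frame in which its
center is $0$. We always assume that $g$ is {\it one-humped}: it is even and
$C^1$, and $g'(\omega)<0$ for $\omega>0$. As in Ref.~\onlinecite{ukko}, we consider
states in which the local fields are constant in time, the locked oscillators sit
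at their stable phases, and the others have their stationary distribution. In a
field $h$ with $P=|h|^2$, the mean of $e^{i\phi}$ is then $v(P)h$, with the kernel
\begin{equation}
v(P)=2\int_0^{\pi/2}g(\sqrt P\sin\psi)\cos^2\psi\,d\psi .
\label{vosc}
\end{equation}
We put $w=-dv/dP$. The density $g$ is the superposition of the indicator
functions of $[-B,B]$ with weight $-g'(B)dB$. Evaluating $w$ for an indicator
function, we get
\begin{equation}
w(P)=-\frac1{P^2}\int_0^{\sqrt P}B\sqrt{P-B^2}\,g'(B)\,dB .
\label{wosc}
\end{equation}

\head{XY model}
The Hamiltonian is $-\sum_{j<k}J_{jk}\cos(\phi_j-\phi_k)$ and the temperature is
$T>0$. The mean of $e^{i\phi}$ in a field $h$ is again $v(P)h$, now with
\begin{equation}
v(P)=\frac{I_1(\sqrt P/T)}{\sqrt P\,I_0(\sqrt P/T)}
=2T\sum_{n\ge1}\frac1{P+T^2j_n^2}.
\label{vxy}
\end{equation}
Here $j_n$ is the $n$th positive zero of the Bessel function of order zero, and
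the sum comes from the product formula for $I_0$. Again $w=-dv/dP$.

\head{Interaction and order parameters}
We take $J_{jk}=[J_0+J_1\cos(\theta_j-\theta_k)]/N$ with $\theta_j=2\pi j/N$, and
let $N\to\infty$. We write $\bra\cdot\ket$ for the average over $\theta$, and put
\[
\xi=1/J_0,\quad\eta=1/J_1,\quad\Lambda=\mathrm{diag}(\xi,\eta,\eta),\quad
x=\cos\theta,\quad q=(1,\cos\theta,\sin\theta)^{\rm T}.
\]
The local field is $h(\theta)=q^{\rm T}Q$, where $Q\in\mathbb C^3$ consists of the
three order parameters multiplied by $J_0,J_1,J_1$. We identify each
$b\in\mathbb C^3$ with the function $q^{\rm T}b$. With $P=|h(\theta)|^2$, the SCEs
and the SPEs both read\cite{ukko}
\begin{equation}
MQ=0,\qquad M=\Lambda-\bra v(P)\,qq^{\rm T}\ket .
\label{sce}
\end{equation}
We do not distinguish solutions related by a phase rotation, a translation of
$\theta$, or complex conjugation. The solutions are the critical points of
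\begin{equation}
F(Q)=Q^\dagger\Lambda Q-\bra V(P)\ket,\qquad V(P)=\int_0^Pv .
\end{equation}
Since $Pw(P)\to0$ as $P\to0$, $F$ is $C^2$. The second order term of $F(Q+b)$ is
\begin{equation}
\cH[b]=b^\dagger Mb+2\bra w(P)\,(\re\bar hb)^2\ket .
\label{hess}
\end{equation}

\subhead{Stability}
We call a solution {\it stable} if $\cH\ge0$. We call it {\it nondegenerate} if the
kernel of $\cH$ is spanned by the symmetry directions $ih$ and $\partial_\theta h$.
In the XY model $F/2$ is the free energy per spin up to a constant, so every local
minimum of the free energy is stable. For the network, the definition agrees with
the dynamical one, as we now check.

Fix $\theta$ and rotate the phase so that $h=A\ge0$. For oscillators of frequency
$\omega$, the stationary mean of $e^{in\phi}$ is $z^n$ $(n\ge0)$, where
\[
z=A/(\zeta-i\omega),\qquad\zeta=\sqrt{A^2-\omega^2},
\]
and the principal root is continued from $\mathrm{Im}\,\omega>0$. A time dependent
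field preserves this form of the moments, with
$\dot z=i\omega z+(h-\bar hz^2)/2$\cite{oa}. A perturbation
$b_\parallel+ib_\perp$ of the field therefore changes $z$ by $\tilde z$, where
$d\tilde z/dt=-\zeta\tilde z+(1-z^2)b_\parallel/2+i(1+z^2)b_\perp/2$ to first order.
Since $g$ is even, the two components respond separately. For perturbations
proportional to $e^{\lambda t}$, $\re\lambda>0$, the susceptibilities are
\begin{equation}
\chi_\parallel(\lambda)=\int\frac{1-z^2}{2(\lambda+\zeta)}\,g\,d\omega,\qquad
\chi_\perp(\lambda)=\int\frac{1+z^2}{2(\lambda+\zeta)}\,g\,d\omega .
\end{equation}
These functions are known from the uniform interaction\cite{ms,dfg,ow}. Let
$\cH_\lambda$ be the complex symmetric $6\times6$ matrix of the form
$b^\dagger\Lambda b-\bra\chi_\parallel b_\parallel^2+\chi_\perp b_\perp^2\ket$ in the
real and imaginary parts of $b$. The growing modes are given by the characteristic
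equation $\det\cH_\lambda=0$. The next lemma is a matrix version of the result of
Mirollo and Strogatz\cite{ms}.

\claim{Lemma 1}{A solution of the SCEs is stable if and only if
$\det\cH_\lambda\ne0$ for all $\re\lambda>0$.}

{\it Proof.} Put $\chi_\parallel(0)=v-2Pw$ and $\chi_\perp(0)=v$, so that
$\cH_0=\cH$. First replace $g$ by the indicator function of $[-B,B]$. If $B\le A$,
then
\[
(\chi_\parallel,\chi_\perp)=\int_{-B}^B\frac{(\omega^2,\zeta^2)}{A^2(\lambda+\zeta)}\,d\omega ,
\]
and this also holds at $\lambda=0$. As $B\to\infty$ both susceptibilities tend to
$\pi/2$, as is seen by closing the contour in the upper half plane. Hence for
$B>A$, with $\Omega=\sqrt{\omega^2-A^2}$,
\[
(\chi_\parallel,\chi_\perp)=\Bigl(\frac\pi2,\frac\pi2\Bigr)
-2\int_B^\infty\frac{(\omega,\Omega)}{\omega+\Omega}\,
\frac{\lambda}{\lambda^2+\Omega^2}\,d\omega ,
\]
and both static values are $\pi/2$. In each case
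$\re\chi(\lambda)<\chi(0)\le\pi/2$ for $\re\lambda>0$, and
$0<\chi(\lambda)\to\chi(0)$ as $\lambda\downarrow0$. By superposition and dominated
convergence, $\re\cH_\lambda>\cH$ and $\lim_{\lambda\downarrow0}\cH_\lambda=\cH$
for one-humped $g$.

If $\cH\ge0$, the Hermitian part of $\cH_\lambda$ is positive definite, so
$\cH_\lambda$ is invertible. If $\cH$ has a negative eigenvalue, so has the real
symmetric matrix $\cH_\lambda$ for small $\lambda>0$. For large $\lambda$ it is
positive definite, since $|\chi|\le1/\lambda$. Thus it is singular in between.\done

\head{Two properties of integration kernels}
We use two properties which are stronger than the decrease of $v$:
\begin{itemize}
\item[(A)] $P^{3/2}w(P)$ is positive and strictly increasing.
\item[(B)] $w(P)=\int_0^\infty e^{-sP}s^{1/2}\Psi(s)\,ds$ with a nonincreasing
function $\Psi\ge0$.
\end{itemize}
Since $v(P)=\int_P^\infty w$, property (A) implies
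\begin{equation}
0<2Pw(P)<v(P)\qquad(P>0).
\label{wv}
\end{equation}
We call a one-humped $g$ a {\it Gaussian mixture} if
$g(\omega)=\int e^{-\tau\omega^2}d\mu(\tau)$ for a positive measure $\mu$ on
$(0,\infty)$. The Gaussian, Lorentzian and Student densities are examples.

\claim{Lemma 2}{(A) holds for the XY model and for every one-humped density.
(B) holds for the XY model and for every Gaussian mixture.}

{\it Proof.} For the network, (A) is read off from Eq.~(\ref{wosc}). For a Gaussian
mixture, the substitution $s=\tau\sin^2\psi$ in Eq.~(\ref{vosc}) gives (B) with
$\Psi(s)=\int\tau^{-1/2}(1-s/\tau)_+^{1/2}d\mu(\tau)$.

For the XY model, Eq.~(\ref{vxy}) gives $\Psi(s)=2T\sqrt s\sum_ne^{-sT^2j_n^2}$. We
show $\Psi'<0$. This also gives (A), because
$P^{3/2}w=\int e^{-s}s^{1/2}\Psi(s/P)ds$. By scaling let $T=1$. We need
\[
\sum_nf(j_n)<0,\qquad f(y)=(1-2sy^2)e^{-sy^2}.
\]
This is clear for $s\ge1/(2j_1^2)$. As $j_1=2.404\ldots$, we may assume $s<0.087$.

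Put $y_n=(n-\frac14)\pi$. We use the bounds
$y_n\le j_n\le y_n+1/(8y_n)$\cite{hethcote}. Since $yf'(y)\le18e^{-3}<1$,
\[
\sum_n[f(j_n)-f(y_n)]\le\sum_n\frac1{8y_n^2}
<\frac1{8\pi^2}\Bigl(\frac{16}9+\frac45\Bigr)<0.04 .
\]
We have $\int_0^\infty f=0$, $f(0)=1$, $f'(0)=0$ and $f''(0)=-6s$. The third
Bernoulli polynomial is bounded by $\sqrt3/36$ on $[0,1]$. So the Euler--Maclaurin
formula gives
\[
\sum_nf(y_n)\le-\frac14-\frac{3\pi^2s}{64}
+\frac{\pi^2}6\,\frac{\sqrt3}{36}\int_0^\infty|f'''|\,dy .
\]
With the Hermite polynomial $H_5$, the Schwarz inequality yields
\[
\int_0^\infty|f'''|\,dy=\frac s2\int_0^\infty|H_5(y)|e^{-y^2}dy
\le\frac{s\sqrt\pi}4\sqrt{2^5\,5!}<27.5\,s .
\]
The remainder term is thus below $0.19$, and $\sum_nf(j_n)<-0.25+0.19+0.04<0$.\done

\head{Correspondence of solutions}
Besides the trivial solution $h=0$, the solutions matched in
Ref.~\onlinecite{ukko} are
\[
\mbox{U: }h=c,\qquad\mbox{S: }h=\alpha e^{i\theta},\qquad
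\mbox{Pn: }h=c+i\beta\sin\theta,\qquad c,\alpha,\beta>0 .
\]
We call these four types {\it standard}. The parameter regions in which they
occur depend on the kernel. Our question is whether anything else can be stable.

\claim{Theorem 1}{In each of the following cases every stable solution is
standard, and there are at most two stable solutions.\\
(a) The oscillator network with any one-humped density, if
$J_1/J_0\notin(1,2)\cup(2,3)$.\\
(b) The XY model at any $T>0$, and the oscillator network with any Gaussian
mixture, for all $J_0,J_1>0$.}

\claim{Theorem 2}{Let $J_1/J_0\in(1,2)\cup(2,3)$. There is a centered Gaussian
density $g_*$ such that every $C^1$ neighborhood of $g_*$ contains a one-humped
density for which the oscillator network has infinitely many nondegenerate stable
solutions. Moreover, for every $n$ there is a real analytic one-humped density
with at least $n$ such solutions, and these persist under small changes of
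$J_0,J_1$ and uniformly small changes of the one-humped density.}

\subhead{Candidates for stable solutions}
Suppose first that $\re Q$ and $\mathrm{Im}\,Q$ are linearly dependent, so that we
may take $h$ real. If $h$ is stable, imaginary $b$ in Eq.~(\ref{hess}) show
$M\ge0$. For any two solutions $Q,\tilde Q$ with $M,\tilde M\ge0$,
Eq.~(\ref{sce}) gives
\begin{equation}
0\le\tilde Q^\dagger M\tilde Q+Q^\dagger\tilde MQ
=\bra[v(P)-v(\tilde P)](P-\tilde P)\ket .
\label{convex}
\end{equation}
Since $v$ is strictly decreasing, $P=\tilde P$. This is the argument for rank
deficient critical points in low-rank semidefinite optimization\cite{bm}. Applying
it to the translates of $h$, we see that $P$ is constant. So $h$ is trivial or U.

Suppose next that $\re Q$ and $\mathrm{Im}\,Q$ span a plane with normal $n$. Then
$M=\kappa nn^{\rm T}$ for some real $\kappa$. Translate $\theta$ so that the last
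component of $n$ vanishes. Then $h=z_1(c+\alpha x)+z_2\sin\theta$ with real
$c,\alpha$ and complex $z_1,z_2$. The last row of $M$ is zero, so $v(P)$ is
orthogonal to
\[
P(\theta)-P(-\theta)=4\,\re(\bar z_1z_2)\,(c+\alpha x)\sin\theta .
\]
Hence $\bra[v(P(\theta))-v(P(-\theta))][P(\theta)-P(-\theta)]\ket=0$, which forces
$\re(\bar z_1z_2)=0$. Up to symmetry,
\begin{equation}
h=c+\alpha\cos\theta+i\beta\sin\theta
\label{ellipse}
\end{equation}
with $c,\alpha\ge0$, $c+\alpha>0$ and $\beta>0$. For such fields we write
\begin{gather}
P=E+px,\qquad E=a+k\sin^2\theta,\nonumber\\
a=c^2+\alpha^2,\quad k=\beta^2-\alpha^2,\quad p=2c\alpha,\quad
\rho=|\alpha^2-c^2|=\sqrt{a^2-p^2}.
\label{coord}
\end{gather}
Equation (\ref{sce}) becomes
\begin{equation}
\xi c=c\bra v\ket+\alpha\bra vx\ket,\qquad
\eta\alpha=c\bra vx\ket+\alpha\bra vx^2\ket,\qquad
\eta=\bra v\sin^2\theta\ket .
\label{three}
\end{equation}
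If $\alpha=0$, the solution is Pn. If $c=0$, then $\bra v\cos2\theta\ket=0$, so $k=0$
and the solution is S. If $c,\alpha>0$, we call it {\it eccentric}. The unstable
pendulum solution which merges with S in Ref.~\onlinecite{uko} is of this type.

There is at most one solution of each standard type\cite{ukko}. Indeed, U and S are
determined by $v(c^2)=\xi$ and $v(\alpha^2)=2\eta$, and on fields of type Pn the
function $F$ is strictly convex in $(c^2,\beta^2)$. A stable U has $M\ge0$, so
$\xi\le2\eta$. A solution Pn has $\xi=\bra v\ket>2\bra v\sin^2\theta\ket=2\eta$. If
the trivial solution is stable, then $v(0)\le\min(\xi,2\eta)$, and U, S and Pn do
not exist. So at most two standard solutions are stable. To prove Theorem 1, it
remains to show that eccentric solutions are unstable.

For an eccentric solution $p>0$, and hence $\bra vx\ket<0$. We may take
$n=(\alpha,-c,0)^{\rm T}$, and the off-diagonal element of $M$ gives
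$\kappa=2\bra vx\ket/p$. We use the test perturbation
\[
b=\alpha-c\cos\theta-i(c\alpha/\beta)\sin\theta .
\]
It satisfies $\re\bar hb=(\alpha^2-c^2)x$ and $n^{\rm T}b=a$. Therefore
$\cH[b]=2D[w]$, where
\begin{equation}
D[w]=\rho^2\bra w(P)x^2\ket+\frac{a^2}p\bra vx\ket,\qquad
\bra vx\ket=-\frac12\Bigl\bra x\int_{E-px}^{E+px}w\Bigr\ket .
\label{D}
\end{equation}
At fixed $a,k,p$, we regard $D$ as a linear functional of $w$.

\subhead{Interactions for which one hump is enough: proof of Theorem 1(a)}
For real $b\ne0$, Eqs.~(\ref{hess}) and (\ref{wv}) give
$\cH[b]+\cH[ib]<2b^{\rm T}\Lambda b-\bra vb^2\ket$. Taking $b=1$ and $b=x$, we find
that a stable solution has $\bra v\ket<2\xi$ and $\bra vx^2\ket<2\eta$. For an
eccentric solution, Eq.~(\ref{three}) gives
\[
\xi=\bra v\ket+\frac\alpha c\bra vx\ket,\qquad
2\eta=\bra v\ket+\frac c\alpha\bra vx\ket,\qquad
\bra v\ket=\eta+\bra vx^2\ket .
\]
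If it is stable, then $2\eta<\bra v\ket<2\xi$ and $\xi<\bra v\ket<3\eta$. That is,
$1<J_1/J_0<3$. If $J_1=2J_0$, the first two equations give $c=\alpha$. Then $\rho=0$
and $D[w]<0$, so the solution is unstable.\done

\subhead{XY model and Gaussian mixtures: proof of Theorem 1(b)}
We show $D[w]<0$ for every eccentric solution, using (A) and (B). We may assume
$\rho>0$. Then $P>0$ on the whole circle.

{\it Step 1: $k>0$.} Put $r=c+\alpha x$ and $P_x=dP/dx=p-2kx$. Let $\nu$ denote the
average with weight proportional to $w(P)\sin^2\theta$. The last two equations of
(\ref{three}) give $\bra v\,\partial_\theta(r\sin\theta)\ket=0$. Integrating by parts
here and in $\bra v\,\partial_\theta\sin\theta\ket<0$, we obtain $\nu(P_xr)=0$ and
$\nu(P_x)>0$. Thus
\[
2k\alpha\,\mathrm{Var}_\nu(x)=\nu(P_x)\,\nu(r),
\]
and it suffices to show $\nu(r)>0$. This is clear if $c>\alpha$. If $c<\alpha$,
substitute $x=(\alpha\tau-c)/(\alpha-c\tau)$. Then $P=R(\tau)/(\alpha-c\tau)^2$ with
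the even function $R=\rho^2\tau^2+\beta^2\rho(1-\tau^2)$, and
\[
\int_{-1}^1w(P)\,r\sqrt{1-x^2}\,dx
=\rho^{5/2}\int_{-1}^1P^2w(P)\,\frac{\tau\sqrt{1-\tau^2}}{R(\tau)^2}\,d\tau .
\]
This is positive, since $P$ is larger at $\tau>0$ than at $-\tau$, and $P^2w$ is
strictly increasing by (A).

{\it Step 2: $D[P^{-3/2}]<0$.} Regard $\bra\sqrt P\ket$ as a function of $\rho$ at
fixed $a$ and $k$, through $p=\sqrt{a^2-\rho^2}$. Differentiation gives
$D[P^{-3/2}]=-4p^2\,\partial_\rho^2\bra\sqrt P\ket$. We use
\[
\sqrt P=\frac1\pi\int_0^\infty\log(1+P/y^2)\,dy .
\]
Put $\Delta=(\rho^2+2ay^2+y^4)^{1/2}$ and $u=(a+y^2+\Delta)/2$. Then $u>p/2$,
$\Delta=u-p^2/(4u)$, and
\[
P+y^2=\bigl|\,p/(2\sqrt u)+\sqrt u\cos\theta+i\sqrt{u+k}\sin\theta\,\bigr|^2 .
\]
This ellipse winds once around the origin. Its product with $e^{i\theta}$ is thus a
quadratic polynomial in $e^{i\theta}$ with both zeros in the unit disk. By Jensen's
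formula,
\[
\bra\log(P+y^2)\ket=G(u)\equiv2\log\frac{\sqrt u+\sqrt{u+k}}2 .
\]
We have $G'=[u(u+k)]^{-1/2}$, and $G''\ge-G'/u\ge-G'/\Delta$ because $k>0$. Put
$Y=\rho^2/\Delta^2$. Then $(\partial_\rho u)^2=Y/4$ and
$\partial_\rho^2u=(1-Y)/(2\Delta)$, so
\begin{equation}
\partial_\rho^2G\ge\frac{\Delta G'}{4\rho^2}\,Y(2-3Y).
\label{Gpp}
\end{equation}
The factor $\Delta G'=[1-p^2/(4u^2)](1+k/u)^{-1/2}$ is positive and increases with
$y$. With $A_\pm=\sqrt{a\pm p}$, we have
$Y=A_+^2A_-^2/[(y^2+A_+^2)(y^2+A_-^2)]$. Hence $Y(2-3Y)$ changes sign once, from
negative to positive. Its integral is positive, because
\[
\frac{\int_0^\infty Y^2dy}{\int_0^\infty Y\,dy}
=\frac12+\frac{A_+A_-}{2(A_++A_-)^2}\le\frac58<\frac23 .
\]
So the right-hand side of (\ref{Gpp}) has a positive integral over $y$, and
$\partial_\rho^2\bra\sqrt P\ket>0$.

{\it Step 3: kernels with property (B).} From Eq.~(\ref{D}),
\[
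D[e^{-sP}]=\Bigl\bra x^2e^{-sE}\Bigl(\rho^2\cosh spx-a^2\frac{\sinh spx}{spx}\Bigr)\Bigr\ket .
\]
This has the sign of $\rho^2m(s)-a^2$, where $m(s)$ is the mean of $spx\coth spx$
over $0<x<1$ with weight $xe^{skx^2}\sinh(spx)/\sqrt{1-x^2}$. The function
$spx\coth spx$ increases with both $s$ and $x$. The logarithmic $s$-derivative of
the weight is $kx^2+px\coth spx$, which increases with $x$ by Step 1. Two increasing
functions have nonnegative covariance, so $m$ increases strictly, from $1$ to
$\infty$. Since $0<\rho<a$, there is $s_0>0$ such that $D[e^{-sP}]$ is negative for
$s<s_0$ and positive for $s>s_0$. If $\Psi(s_0)=0$, then $D[w]<0$ at once. Otherwise
\[
D[w]=\int_0^\infty D[e^{-sP}]\,s^{1/2}\Psi(s)\,ds
\le\Psi(s_0)\,\Gamma(3/2)\,D[P^{-3/2}]<0 .
\]
This completes the proof of Theorem 1.\done

\subhead{Infinitely many stable solutions: proof of Theorem 2}
We start from a Gaussian for which S or Pn is marginally stable. The direction of
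the bifurcation there depends on $w''$, which the $C^1$ norm of $g$ does not
control. We use this to reverse the direction on infinitely many scales.

{\it Step 1: reduction to three variables.} We claim that a nondegenerate local
minimum of $F$ among the fields (\ref{ellipse}), with $c,\alpha,\beta>0$, is a
nondegenerate stable solution. The fields (\ref{ellipse}) with real $c,\alpha,\beta$
form the fixed space of the symmetry $h(\theta)\mapsto\overline{h(-\theta)}$ of $F$.
So the minimum solves Eq.~(\ref{sce}), and $\cH$ splits into an even and an odd
block. The even block is positive definite. The odd space is spanned by $ih$,
$\partial_\theta h$ and $\sin\theta$. The first two lie in the kernel of $\cH$, and
$\cH[\sin\theta]=2\bra w(c+\alpha x)^2\sin^2\theta\ket>0$. This proves the claim.
Minima with different $p>0$ are different solutions, because
$p=2|\bra Pe^{i\theta}\ket|$ is invariant under the symmetries.

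We work near S if $\xi<2\eta$, and near Pn if $\xi>2\eta$. In both cases $(a,k,p)$
are smooth local coordinates, and with $\delta=|\xi-2\eta|\in(0,\eta)$,
\begin{equation}
F=\frac{\xi+2\eta}2\,a+\eta k+\frac\delta2\sqrt{a^2-p^2}-\bra V(E+px)\ket .
\label{Fakp}
\end{equation}
This is even in $p$. At $p=0$ its Hessian in $(a,k)$ is the Gram matrix of $1$ and
$\sin^2\theta$ with weight $w(E)$, which is positive definite. We call $(a,k,0)$
{\it marginal} if $F_a=F_k=F_{pp}=0$ there, that is, if
\begin{equation}
\bra v(E)\ket=\max(\xi,2\eta),\qquad\bra v(E)\sin^2\theta\ket=\eta,\qquad
2a\bra w(E)x^2\ket=\delta .
\label{marg}
\end{equation}

{\it Step 2: some Gaussian has a marginal point.} For the Gaussian of width
$\sigma$, the kernel is $v_\sigma(P)=v_1(P/\sigma^2)/\sigma$. By Eqs.~(\ref{vosc}) and
(\ref{wosc}), $P^{1/2}v\to1$ and $P^{3/2}w\to1/2$ as $P/\sigma^2\to\infty$.

Let $\xi<2\eta$ and take $k=0$. Then (\ref{marg}) says $v(a)=2\eta$ and
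$aw(a)/v(a)=\delta/(2\eta)$. The ratio $aw/v$ depends only on $a/\sigma^2$ and takes
every value in $(0,1/2)$. We choose $a/\sigma^2$ to satisfy the second condition,
and then $\sigma$ to satisfy the first.

Let $\xi>2\eta$. At $\sigma=0$ we have $v=P^{-1/2}$. The ratio
$\bra E^{-1/2}\ket/\bra E^{-1/2}\sin^2\theta\ket$ runs from $2$ to $\infty$ as $k/a$
runs from $0$ to $\infty$. So the first two equations of (\ref{marg}) have a
solution with $a,k>0$. Since $\partial_\theta(E^{-1/2}\sin\theta)=axE^{-3/2}$,
integration by parts gives
\[
2a\bra w(E)x^2\ket=\bra E^{-1/2}\sin^2\theta\ket=\eta>\delta .
\]
By the implicit function theorem, this solution continues, with $a,k>0$, over a
maximal interval $0\le\sigma<\sigma_1$. It stays bounded, since
$\xi a+\eta k=\bra vE\ket\le\sqrt{a+k}$. Also $\sigma_1<\infty$, since
$\xi\le v_1(0)/\sigma$. Hence $a\to0$ or $k\to0$ along a sequence
$\sigma\to\sigma_1$. The latter would give $\xi=2\eta$. So $a\to0$, and
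$2a\bra wx^2\ket\to0$ because $w$ is bounded for $\sigma$ near $\sigma_1$. The third
equation of (\ref{marg}) therefore holds at some $\sigma\in(0,\sigma_1)$.

We denote the Gaussian by $g_*$, its marginal point by $(a_*,k_*,0)$, and put
$E_*=a_*+k_*\sin^2\theta$. Note that $k_*\ge0$.

{\it Step 3: perturbations which keep the point marginal.} Consider even $C^1$
functions $\varphi$ which vanish unless $a_*/4\le\omega^2\le4a_*$. Let $v_\varphi$,
$w_\varphi$, $V_\varphi$ be obtained by putting $\varphi$ in place of $g$. Replacing
$g_*$ by $g_*+\varphi$ adds $F_\varphi=-\bra V_\varphi(E+px)\ket$ to $F$.
Differentiating Eq.~(\ref{wosc}) once produces only the integrable singularity
$(P-B^2)^{-1/2}$. Hence $\varphi\mapsto F_\varphi$ is a bounded linear map from $C^1$
into the $C^3$ functions near the marginal point.

Let $\mathcal B$ be the Banach space of those $\varphi$ for which $\int\varphi=0$
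and $\partial_aF_\varphi=\partial_kF_\varphi=\partial_p^2F_\varphi=0$ at the marginal
point. These are finitely many bounded linear conditions, so smooth functions are
dense in $\mathcal B$. Let $\mathcal U$ be a small open ball about $0$ in
$\mathcal B$. For $\varphi\in\mathcal U$, $g_*+\varphi$ is a one-humped density with
the same marginal point.

For small $|p|$, the equations $F_a=F_k=0$ define $(a,k)$ as even $C^2$ functions of
$p$. Uniformly in $\mathcal U$, they differ from $(a_*,k_*)$ by $O(p^2)$ and have
derivatives $O(p)$. Let $f_\varphi(p)$ be the value of $F$ along this curve. It is
even, and $f_\varphi''(0)=0$. By Step 1, every small $p>0$ with $f_\varphi'(p)=0$
and $f_\varphi''(p)>0$ gives a nondegenerate stable solution.

{\it Step 4: the fourth derivative is unbounded.} Let $\varphi$ be smooth and
supported in $a_*/4<\omega^2<a_*$. At the marginal point, Eq.~(\ref{wosc}) gives
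\begin{gather*}
\partial_p^4F_\varphi=\bra w_\varphi''(E_*)x^4\ket
=\int_0^{\sqrt{a_*}}\varphi'(B)\,\mathcal K(B)\,dB,\\
\mathcal K(B)=\frac B4\bigl\bra x^4E_*^{-2}(E_*-B^2)^{-3/2}\bigr\ket
+O\bigl((a_*-B^2)^{-1/2}\bigr).
\end{gather*}
As $B^2\uparrow a_*$, the angles with $\sin^2\theta\le a_*-B^2$ alone contribute at
least a positive multiple of $(a_*-B^2)^{-1}$. So $\mathcal K$ is not integrable,
and $\partial_p^4F_\varphi$ is an unbounded functional of smooth $\varphi$ in the
$C^1$ norm. It remains unbounded on the common kernel of finitely many bounded
functionals.

Consequently there are smooth $\psi\in\mathcal B$ of arbitrarily small norm such
that, at the marginal point, all derivatives of $F_\psi$ of orders $1$ to $3$ vanish
and $\partial_p^4F_\psi=24$. Since $F_a=F_k=0$ on the curve of Step 3,
$\partial_\epsilon f_{\varphi+\epsilon\psi}$ is the value of $F_\psi$ on that curve.
Taylor's formula for $F_\psi$ now gives
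\begin{equation}
\partial_\epsilon f'_{\varphi+\epsilon\psi}(p)=4p^3+O(p^4),
\label{shift}
\end{equation}
for each such $\psi$, uniformly for $\varphi+\epsilon\psi\in\mathcal U$.

{\it Step 5: Baire's theorem.} For large $n$, let $\mathcal O_n$ be the set of
$\varphi\in\mathcal U$ for which $f_\varphi$ has a nondegenerate local minimum in
$(0,1/n)$. This set is open, and we show that it is dense. Fix one function $\psi_0$
as in Step 4. Choose $p_1<1/n$ such that (\ref{shift}) with $\psi=\psi_0$ is positive
for $0<p<p_1$, throughout $\mathcal U$.

For smooth $\varphi\in\mathcal U$ we have $f'_\varphi=4\gamma p^3+O(p^5)$ for some
$\gamma$. By (\ref{shift}), adding $\epsilon\psi$ changes $\gamma$ to
$\gamma+\epsilon$. Thus an arbitrarily small smooth change of $\varphi$ gives
$\gamma$ any prescribed value. First make $\gamma=1$, and pick $p_2\in(0,p_1)$ with
$f'(p_2)>0$. Next make $\gamma=-1$ by a change so small that this inequality
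persists, and pick $p_3\in(0,p_2)$ with $f'(p_3)<0$. Finally add $\epsilon\psi_0$.
Since $\partial_\epsilon f'>0$, Sard's theorem shows that for almost every small
$\epsilon$ all zeros of $f'$ in $(p_3,p_2)$ are simple. One of them has $f''>0$. So
$\mathcal O_n$ is dense.

By Baire's theorem, $\bigcap_n\mathcal O_n$ is dense in $\mathcal U$. Each of its
elements gives infinitely many nondegenerate stable solutions.

For the last assertion of the theorem, note that
$v-2Pw=2\int_0^{\pi/2}g(\sqrt P\sin\vartheta)\sin^2\vartheta\,d\vartheta$. Hence $F$
depends continuously, locally in $C^2$, on $J_0$, $J_1$ and on $g$ in the uniform
norm. So any $n$ nondegenerate minima persist under small changes. In particular
they persist when $g$ is convolved with a narrow Gaussian, which makes it analytic
and keeps it one-humped.\done

\head{Application}
One might hope to rescue the correspondence by requiring $\log g$ to be concave.
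For $J_0<J_1<2J_0$, an explicit version of the construction shows that this fails
too. Take $g_*$ from Step 2 above, and choose the unit of frequency so that
$a_*=1$. Its kernel satisfies $v(1)=2\eta$ and $w(1)=\delta$. Put
$w_1=w'(1)/\delta$, $w_2=w''(1)/\delta$, and
\[
K=\frac{\delta}{C_0}\,(10+8w_1+3w_1^2-w_2),\qquad C_0=\frac{3\pi g_*(1)}{16\sqrt2}.
\]
Since $\Psi$ in (B) is nonincreasing, $w_2\le\Gamma(7/2)/\Gamma(3/2)=15/4$. Also
$8w_1+3w_1^2\ge-16/3$. Thus $K>0$. For any $\epsilon>0$, define
\begin{equation}
\tilde g(\omega)=g_*(\omega)\exp\Bigl[-K\int_0^{(|\omega|-1)_+}
\ell(\min\{y,\epsilon\})\,dy\Bigr],\qquad\ell(y)=\sqrt y\,(3+\sin\log y),
\label{example}
\end{equation}
and $Z=\int\tilde g\,d\omega$.

\claim{Theorem 3}{Let $J_0<J_1<2J_0$. Then $g(\omega)=\tilde g(Z\omega)$ is a
one-humped log-concave density, for which the oscillator network has infinitely
many nondegenerate stable solutions.}

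{\it Proof.} The function $\ell$ increases from $0$, because
$\sqrt y\,\ell'=\frac32+\frac12\sin\log y+\cos\log y>0$. So $g$ is one-humped and
log-concave. Passing from $\tilde g$ to $g$ divides the solutions by $Z$ and leaves
$\cH$ unchanged. We may therefore work with $\tilde g$.

At $B=\sqrt{1+y}$ with small $y>0$, we have
$g_*'-\tilde g'=Kg_*(1)\ell(y/2)+O(y^{3/2})$. Equation (\ref{wosc}) gives
\begin{equation}
w(1+y)=\delta\Bigl(1+w_1y+\frac{w_2}2y^2\Bigr)
+Ky_+^2\bigl[C_0+\re(C_1y^i)\bigr]+O(|y|^3).
\label{wexp}
\end{equation}
Here $C_1$ is a nonzero multiple of the beta function $\mathrm B(3/2,3/2+i)$, so
$C_1\ne0$.

Write $P=1+r_0+p\cos\theta+r_2\cos2\theta$, so that $a=1+r_0+r_2$. Up to a constant,
Eq.~(\ref{Fakp}) is
\[
F/\delta=\bra\Phi(P-1)\ket-\tfrac12\bigl(a-\sqrt{a^2-p^2}\bigr),
\]
where $\Phi(0)=\Phi'(0)=0$ and $\Phi''(y)=w(1+y)/\delta$. Put $s_n=e^{-2\pi n}$, so
that $s_n^i=1$. Replace $(p,r_0,r_2)$ by $(s_np,s_n^2r_0,s_n^2r_2)$, and divide by
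$s_n^4$. The terms $\pm p^2/4$ cancel. By (\ref{wexp}), as $n\to\infty$ the result
converges in $C^2$, on compact subsets of $p>0$, to
\[
\frac{r_0^2}2+\frac{r_2^2}4+\frac{1+w_1}4r_0p^2+\frac{2+w_1}8r_2p^2
+\frac{w_2-4+KC_0/\delta}{64}p^4+p^4\,\re(C_2p^i),
\]
where
\[
C_2=\frac{KC_1\bra x_+^{4+i}\ket}{\delta(3+i)(4+i)},\qquad
\bra x_+^{4+i}\ket=\frac{\Gamma((5+i)/2)}{2\sqrt\pi\,\Gamma(3+i/2)}\ne0 .
\]
Minimizing over $r_0$ and $r_2$ contributes
$-[2(1+w_1)^2+(2+w_1)^2]p^4/64$. By the choice of $K$, only $p^4\,\re(C_2p^i)$ is
left, and this has a nondegenerate local minimum at some $p_0>0$. Hence for every
large $n$, $F$ has a nondegenerate local minimum with
$p=e^{-2\pi n}(p_0+o(1))$. Step 1 of the proof of Theorem 2 finishes the
argument.\done

\medskip
In summary, we determined how far the one-humped condition carries the
correspondence for the Mexican-hat type interaction. The matching of U, S and Pn in
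Ref.~\onlinecite{ukko} accounts for all nontrivial stable solutions of the XY
model, and of the oscillator network with a Gaussian mixture. It accounts for them
for every one-humped density exactly when $J_1\le J_0$, $J_1=2J_0$ or
$J_1\ge3J_0$. For all other $J_0,J_1>0$, the network can have infinitely many
stable solutions. Since the XY model has at most two, no relation between the
temperature and the frequency density can then restore the correspondence of
stable solutions.

Three order parameters is the smallest number for which stable solutions with
different field amplitudes can coexist. Indeed, take any interaction in the class
of Ref.~\onlinecite{ukko} with at most two order parameters. A solution is then
real up to a phase, or has $M=0$. So every stable solution has $M\ge0$, and by
Eq.~(\ref{convex}) all of them have the same $|h_j|$.

We have treated only stationary solutions and their linear stability at
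$N=\infty$. Nonlinear stability of the new solutions, in the sense of Landau
damping\cite{dfg}, and their lifetimes at finite $N$ are not addressed here. We
also do not know whether a log-concave example exists for $2J_0<J_1<3J_0$.

\end{document}
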